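# A Note on the Small-Label-First Strategy with Bounded Lengths and Nearly Sorted Arcs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Powell showed that the small-label-first shortest path strategy can take exponential time, but takes $O(n^2m)$ time on $n$ nodes and $m$ arcs if the arcs leaving each node are sorted. We determine how the worst case depends on the arc lengths and on the accuracy of the sorting. Let the lengths be real numbers in $[1,R]$, and let the arcs be sorted up to an additive error $\rho\le R-1$. The time is $O(n^2m)$ if $\rho\le 2$, and $O(n^2m\min\{R,n\rho\})$ if $\rho>2$. In particular, it is $O(n^2mR)$ with no sorting at all. The bounds are tight when $n\le m\le n^2$, $R$ is bounded away from 1, and $\rho\le 2^{\kappa n}$ for a constant $\kappa>0$. We also give networks that require $\Omega(n^2m)$ time in every order of the arcs.

**Key words:** Shortest Path Problem; Label Correcting Algorithm; Small Label First; Tight Bounds

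---

Let $G=(N,A)$ be a directed graph without loops or parallel arcs, with $n=|N|$ and $m=|A|$. Arc $(i,j)$ has a real length $d_{ij}\ge 0$, and $\Gamma(i)$ is the set of successors of $i$. A label correcting algorithm finds the distances from an origin $0$ by maintaining labels $d_i$ and a queue $Q$. Initially $d_0=0$, all other labels are infinite, and $Q=(0)$. Each iteration removes the top node $i$ of $Q$ and *scans* it, examining the successors $j\in\Gamma(i)$ one at a time. If the *offer* $d_i+d_{ij}$ is less than $d_j$, it becomes the new $d_j$, and $j$ enters $Q$ unless it is already there. The *small-label-first* (**SLF**) strategy of Bertsekas [4] decides where it enters:

> If $Q$ is nonempty and $d_j$ is at most the current label of the top node, then $j$ is put at the top. Otherwise $j$ is put at the bottom.

We say that $j$ is *pushed* in the first case and *appended* in the second. The origin counts as appended. We measure time by the number of arc examinations.

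Chen and Powell [6] proved that **SLF** is exponential in the worst case. They also proved that it takes $O(n^2m)$ time if successors are examined *shortest arc first* (**SAF**). They attribute the behavior of their example to two causes, its unusual arc lengths and the order of the successors, and their remedy removes the second cause entirely. We ask how much of each cause is needed. Can **SLF** be exponential when all lengths are real numbers between 1 and 2? If the lengths are widely spread, how accurately must the arcs be sorted?

Suppose that all lengths lie in $[1,R]$, where $R=\infty$ means that there is no upper limit. Call a run *$\rho$-sorted* if

$$d_{ij}\le d_{ij'}+\rho\quad\text{whenever a scan of } i \text{ examines } j \text{ before } j'.$$

The order may change from scan to scan. Thus $\rho=0$ is **SAF**, and $\rho=R-1$ allows every order. Let $T(n,m,R,\rho)$ be the largest number of arc examinations in a $\rho$-sorted run on such a network with at most $n$ nodes and $m$ arcs. We prove that

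$$
T(n,m,R,\rho)=
\begin{cases}
\Theta(n^2m) & \text{if } \rho\le 2,\\
\Theta\big(n^2m\,\min\{R,\,n\rho\}\big) & \text{if } \rho>2.
\end{cases}
\tag{1}
$$

The upper bounds always hold. The lower bounds hold for every fixed $\varepsilon>0$ and all large $n$, provided that

$$n\le m\le n^2,\qquad 1+\varepsilon\le R\le\infty,\qquad 0\le\rho\le\min\{R-1,\,2^{\kappa n}\},\tag{2}$$

where $\kappa>0$ is an absolute constant. Within this range, (1) has three consequences.

(a) With no sorting, the worst case is $\Theta(n^2mR)$. Exponential time therefore requires an exponential ratio between lengths.

(b) With no limit on the lengths, a sorting error of up to twice the shortest length is harmless. Any larger error costs a factor of order $n\rho$.

(c) The bound of [6] for **SLF-SAF** is tight, even when all lengths lie in $[1,1+\varepsilon]$.

The closest earlier work is [6]. We borrow from it the idea of doubling the number of scans by lowering the label of a waiting node, and the division of a run into passes. Exponential examples of a similar kind for the D'Esopo-Pape algorithm are due to Kershenbaum [10] and to Shier and Witzgall [11], and hard inputs for **SLF** circulate informally in programming contests. Bertsekas, Guerriero and Musmanno [5] obtain an $O(nm)$ bound by modifying the queue strategy. For *integer* lengths at most $R$, every algorithm of the above form takes $O(nmR)$ time, because each label has $O(nR)$ possible values (see [1]). That argument fails for real lengths, and so does its conclusion, as we note at the end of Section 2. The use of shortest arc lengths as a tolerance is familiar from label setting methods [7, 8]. The lower bounds of [2, 9] concern general classes of relaxation algorithms and are of order at most $n^3$. We know of no earlier bound for **SLF** with real lengths that is polynomial in $n$ and $R$ or in $n$ and $\rho$, and of no matching lower bound for **SLF-SAF**.

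Section 1 gives the examples. It also shows that no ordering rule improves on **SAF** in the worst case, and that sorting to a fixed *relative* precision leaves **SLF** exponential. Section 2 proves the upper bounds, and Section 3 concludes.

## 1 Examples Attaining the Bounds

All lengths in this section are at least 1. A queue is written with its top on the left. The *list* of a node is the order in which it examines its successors.

A *module* is a subnetwork $M$ such that no arc leaves $M$ and all arcs entering $M$ end at one node $e$, its *entry*. A *call* at *level* $x$ with *window* $\omega$ is a moment between iterations at which

$$Q=(e,z,\dots),\qquad d_e=x,\qquad d_z\ge x+\omega,$$

and $e$ is the only node of $M$ in $Q$. The call *returns* if the algorithm scans only nodes of $M$ until it reaches the same queue with $e$ deleted. These scans change neither $d_e$ nor any label outside $M$.

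Consider a sequence of calls with window $\omega$, each at a level at least $\Delta$ below the previous one. Assume that no node of $M$ is scanned before the first call, or between a return and the next call. We say that $M$ has *type* $(\Delta,\omega,\tau)$ if, in every such sequence, each call returns after at least $\tau$ arc examinations. Increasing $\Delta$ or $\omega$ preserves this property.

Table 1 defines two modules. The parameters are integers $1\le h\le k$ and a number $0<\gamma\le1$, and we write $\gamma_i=\gamma(k-i+1)/k$.

| Module | Node | List | Lengths |
|---|---|---|---|
| Star | $e$ | $r_1,\dots,r_k,u_1,\dots,u_h$ | $1$ |
| | $r_i$ | $u_1,\dots,u_h$ | $1$ |
| Fan | $e$ | $b_k,r_k,\dots,b_1,r_1,c$ | $1$ to $c$; $3+\gamma$ to the others |
| | $c$ | $r_k,\dots,r_1$ | $1+\gamma_i$ to $r_i$ |
| | $r_i$ | $u_1,\dots,u_h$ | $1$ |
| | $u_j$ | $r_1,\dots,r_k$ | $1$ |

Table 1: The star and the fan. Nodes without a row have no successors.

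Both modules have $O(k)$ nodes and at most $2hk+O(k)$ arcs. The star is $0$-sorted. The fan is $(2+\gamma)$-sorted and has lengths in $[1,4]$.

**Lemma 1.** The star has type $(\Delta,1,hk)$ for every $\Delta>0$. The fan has type $(4,4,hk^2)$.

**Proof:** In a call of the star at level $x$, the scan of $e$ lowers every other label to $x+1$. The first successor is pushed because $x+1\le d_z$, and each later one ties with the top node and is pushed too. Their scans examine $hk$ arcs and change nothing.

In a call of the fan at level $x$, every label of the module other than $d_e$ exceeds $x+4$. Indeed, it is either infinite or at least 1 more than the previous level. Since $x+3+\gamma\le d_z$, the scan of $e$ pushes all its successors, giving

$$Q=(c,r_1,b_1,\dots,r_k,b_k,z,\dots).$$

Here $c$ has label $x+1$, and each $r_i$ and $b_i$ has label $x+3+\gamma$. The scan of $c$ lowers $r_i$ to $x+2+\gamma_i$ without moving it.

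When $r_i$ is scanned, $b_i$ is at the top. Each $u_j$ is offered $x+3+\gamma_i$. This is an improvement, because $\gamma_i$ decreases with $i$, and it is at most the label of $b_i$. Hence all the $u_j$ are pushed. Their scans examine $hk$ arcs and change no label. This happens for each of the $k$ values of $i$, and then the call returns. $\square$

The next lemma adapts the doubling step of [6] to an arbitrary module.

**Lemma 2.** Let $M$ have type $(s,s,\tau)$ and entry $e$, and let $L\ge 0$. Add nodes $e',c,b,r$ with the following lists:

- $e'$ has the list $r,b,c$, with lengths $L+2s+3,\ L+2s+3,\ L+1$;
- $c$ has the list $r,e$, with lengths $1,\ s+2$;
- $r$ has the single successor $e$, with length $1$.

The resulting module, with entry $e'$, has type $(s',s',2\tau)$, where $s'=L+2s+3$.

**Proof:** Write the level of a call as $x-L$, so that $d_z\ge x+2s+3$. We show by induction that the call leaves $c,b,r,e$ with labels $x+1$, $x+2s+3$, $x+2$, $x+3$, respectively. At the previous call, if there was one, $x$ was larger by at least $2s+3$. So at the start of this call, each of these four labels exceeds $x+2s+3$.

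The scan of $e'$ therefore produces $Q=(c,b,r,z,\dots)$, with labels $x+1$, $x+2s+3$, $x+2s+3$ at $c,b,r$. The scan of $c$ lowers $r$ to $x+2$ and pushes $e$ above $b$ with label $x+s+3$. This is a call of $M$ with window $s$, at least $s$ below any previous level.

After it returns, $b$ is removed. Then $r$ pushes $e$ above $z$ with label $x+3$. This is a second call of $M$ with window $s$, at a level lower by $s$. When it returns, so does the call of the new module. $\square$

It remains to call a module many times, using only sorted lists and lengths in $[1,R]$.

**Lemma 3.** Let $1<R<\infty$, let $1\le K\le k$ be integers, and put

$$q=\left\lceil\frac{R+1}{R-1}\right\rceil,\qquad \Delta=\frac{R-1}{K}.$$

To any module of type $(\Delta,1+\Delta,\tau)$ one can add $O(qk)$ nodes and arcs, including the origin, so that **SLF** makes at least $kK\tau$ arc examinations. The added arcs have lengths in $[1,R]$, and the added lists are $0$-sorted.

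**Proof:** See the Appendix. $\square$

**Theorem 4.** There is an absolute constant $\kappa>0$ such that, for each fixed $\varepsilon>0$ and all large $n$, condition (2) implies $T(n,m,R,\rho)=\Omega(n^2m)$. If also $\rho>2$, then $T(n,m,R,\rho)=\Omega(n^2m\min\{R,n\rho\})$.

**Proof:** If $R=\infty$, replace it by $n\rho+5$, which does not affect the claims. The number $q$ of Lemma 3 is at most $2+2/\varepsilon$, and it equals 2 when $R\ge3$. For a large absolute constant $C$, put

$$k=\lfloor n/(Cq)\rfloor,\qquad h=\lceil mk/n^2\rceil.\tag{3}$$

Then $1\le h\le k$ and $mk^2/n^2\le hk\le 2m/C$. The networks below have $O(qk)$ nodes and at most $2hk+O(qk)$ arcs. For $C$ large enough they therefore have at most $n$ nodes and $m$ arcs. Also $k=\Omega(n)$ and $hk=\Omega(m)$.

Apply Lemma 3 to the star with $K=k$. The run is $0$-sorted and makes at least $k^2\cdot hk=\Omega(n^2m)$ examinations. This proves the first claim, and also the second when $R<5$.

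Now let $\rho>2$ and $R\ge5$. Take the fan with $\gamma=\min\{1,\rho-2\}$, and apply Lemma 2 to it $j$ times with $L=0$. The result has type

$$(s_j,\ s_j,\ 2^jhk^2),\qquad s_j=7\cdot2^j-3.$$

Its lengths lie in $[1,s_j]$, and the lists added by Lemma 2 are $s_j$-sorted. Choose the largest $j\ge0$ with $s_j\le\max\{\rho,4\}$. Then the module is $\rho$-sorted, $s_j\le R-1$, and

$$2^j\ge s_j/7,\qquad 2^j>\rho/14.$$

With $\kappa=1/(4C)$ we have $\rho\le2^k$ for large $n$. Hence $j\le k$, and the size of the module is as claimed.

Apply Lemma 3 with $K=\min\{k,\lfloor (R-1)/s_j\rfloor\}\ge1$. This is allowed because $\Delta\ge s_j$. Since $K2^j\ge\min\{k\rho,R-1\}/14$, the number of examinations is at least

$$kK\cdot 2^jhk^2=\Omega\big(n^2m\min\{R,n\rho\}\big).\qquad\square$$

The sorting error has to be measured additively, as the next result shows.

**Corollary 5.** For every $\eta>0$ and $j\ge1$, there is a network with $4j+5$ nodes on which **SLF** makes at least $2^j$ examinations, although every arc is at most $1+\eta$ times as long as each later arc in the same list.

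**Proof:** The star with $h=k=1$ has three nodes and type $(1,1,1)$. Apply Lemma 2 to it $j$ times, each time with $L=(2s+2)/\eta$. Then $(L+2s+3)/(L+1)\le1+\eta$, so the lists have the required property. The result has type $(s,s,2^j)$ for some $s$. Add an origin with an arc of length 1 to the entry, followed by an arc of length $1+s$ to a new node. The scan of the origin produces a call. $\square$

Theorem 4 leaves open whether some cleverer order could beat **SAF**, and its examples make use of equal labels. The next example settles both points.

**Theorem 6.** For all large $n$ and $n\le m\le n^2$, there is a network with at most $n$ nodes, at most $m$ arcs, and positive integer lengths $O(n^2)$, on which **SLF** makes $\Omega(n^2m)$ examinations whatever order is used in each scan. No insertion into $Q$ is decided by a tie.

**Proof:** Choose $k$ and $h$ by (3) with $q=1$, and put $B_t=k^2+10k+10-tk$. Table 2 gives the network, which has $O(k)$ nodes and $hk+O(k)$ arcs.

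| Arc | Length | Arc | Length |
|---|---|---|---|
| $(0,\alpha_{1,0})$ | $10$ | $(\beta_l,\beta_{l+1})$ | $1$ |
| $(0,\bar\alpha_1)$ | $15$ | $(\beta_{2i-1},f_i)$ | $3k+3-3i$ |
| $(\alpha_{t,a},\alpha_{t,a+1})$ | $1$ | $(\beta_{2i},g_i)$ | $6k+1-2i$ |
| $(\alpha_{t,0},\beta_1)$ | $B_t-10t$ | $(f_i,v_1)$ | $1$ |
| $(\alpha_{t,1},\bar\beta)$ | $B_t+2k-10t-1$ | $(v_l,v_{l+1})$ | $1$ |
| $(\alpha_{t,2},\alpha_{t+1,0})$ | $8$ | $(v_{k+i},v_j)$ | $1$ |
| $(\alpha_{t,3},\bar\alpha_{t+1})$ | $12$ | | |

Table 2: The network of Theorem 6. Here $1\le t,i\le k$, $\ 0\le a\le2$, $\ 1\le l<2k$, and $1\le j\le h$.

The nodes $v_1,\dots,v_{2k}$ form a module with entry $v_1$. It has type $(1,2k,hk)$ in every order, because in a call the scan of $v_l$ improves only $v_{l+1}$, whose new label is less than $d_z$.

We use the following observation. Consider a path in which each node has exactly one further outgoing arc, called its *side arc*. Suppose that the first node of the path is removed from $Q$, leaving $z$ at the top. Suppose also that all offers along the path and its side arcs are improvements, made to distinct nodes outside $Q$. If the offers along the path are less than $d_z$ and the side offers exceed $d_z$, then the path is scanned from beginning to end and the heads of the side arcs are appended in order. This holds in either order of examination. A side offer is compared either with $d_z$ or with the label of the next node of the path, and it exceeds both.

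In either order, the scan of the origin gives $Q=(\alpha_{1,0},\bar\alpha_1)$. The observation applies to the following two kinds of paths.

- The path $\alpha_{t,0},\dots,\alpha_{t,3}$ has labels $10t,\dots,10t+3$, and $z=\bar\alpha_t$ has label $10t+5$. The path appends $\beta_1,\bar\beta,\alpha_{t+1,0},\bar\alpha_{t+1}$, with labels $B_t,\ B_t+2k,\ 10t+10,\ 10t+15$.
- The path $\beta_1,\dots,\beta_{2k}$ then has labels $B_t,\dots,B_t+2k-1$, and $z=\bar\beta$. It appends $f_1,g_1,\dots,f_k,g_k$, where $f_i$ has label $B_t+3k+1-i$ and $g_i$ has label $B_t+6k$.

These offers are improvements because $B_t$ decreases with $t$. Thus, for $t=1,\dots,k$, the queue passes through the states

$$
\begin{aligned}
&(\beta_1,\bar\beta,\alpha_{t+1,0},\bar\alpha_{t+1}),\\
&(\alpha_{t+1,0},\bar\alpha_{t+1},f_1,g_1,\dots,f_k,g_k),\\
&(f_1,g_1,\dots,f_k,g_k,\beta_1,\bar\beta,\alpha_{t+2,0},\bar\alpha_{t+2}),
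\end{aligned}
$$

where the last four nodes of the third state are absent when $t=k$. From the third state, each $f_i$ pushes $v_1$ above $g_i$ with label $B_t+3k+2-i$. These are calls with window $2k$, and their levels decrease by exactly 1 as $(t,i)$ increases lexicographically. The $k^2$ calls make at least $k^2\cdot hk=\Omega(n^2m)$ examinations. All label comparisons used for insertions are strict. $\square$

## 2 Polynomial bounds

In this section the lengths are nonnegative unless more is assumed. Let $\mathrm{in}(w)$ and $\mathrm{out}(w)$ be the smallest lengths of an arc entering and leaving $w$, respectively, or $\infty$ if there is no such arc.

At all times $Q$ consists of a stack of pushed nodes, followed by the appended nodes in their order of arrival. A *phase* consists of the scan of an appended node and all the scans of pushed nodes that follow it before the next appended node is scanned. Our first lemma is the counting argument of [6, Theorem 5].

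**Lemma 7.** In every order there are at most $n^2$ phases.

**Proof:** Divide the run into passes. A pass starts when $Q$ contains only appended nodes, and it consists of the phases begun by those nodes. It therefore has at most $n$ phases.

Let $v$ have the smallest label in $Q$ at the start of a pass. All later offers are at least $d_v$, so $v$ is scanned in this pass and never enters $Q$ again. Different passes give different nodes $v$, so there are at most $n$ passes. $\square$

A *stay* of a node lasts from an insertion into $Q$ until the next removal. Its labels at these two moments are the *entry label* and the *exit label* of the stay. The entry label of a stay is less than the exit label of every earlier stay of the same node.

The entry labels in the stack are nondecreasing from top to bottom. Indeed, a node is pushed with a label at most the current label of the node beneath it, and that label is at most its own entry label.

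The *source* of a scan, other than the first scan, is the earlier scan that set the label with which it is performed. Following sources backward traces a path from the origin whose length is that label. This path is simple, since a repeated node would be scanned a second time with a label no smaller than before.

The main point is that a node can be scanned twice in a phase only if the label of another node falls past it while that node waits in the stack.

**Lemma 8.** Suppose that $v$ is scanned with label $x$, and later in the same phase with label $x'$. Then some pushed node $w$ has a stay that ends strictly between these two scans, and whose entry label $p$ and exit label $y$ satisfy

$$y+\mathrm{out}(w)\le x'<x\le p.\tag{4}$$

**Proof:** Let $\sigma$ be the earlier of the two scans. We have $x'<x$, so the source of the later scan does not precede $\sigma$. Starting from the later scan, follow sources backward as long as they do not precede $\sigma$. We stop at a scan $\sigma^*$, say of node $w$ with label $y$, whose label was set before $\sigma$ began. Adding the arc lengths along the chain gives $y+\mathrm{out}(w)\le x'$. In particular $y<x$, so $\sigma^*\ne\sigma$, and $\sigma^*$ lies strictly between the two scans of $v$.

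The label of $w$ does not change from the beginning of $\sigma$ until $\sigma^*$. Hence $w$ was already in $Q$, below $v$, just before $\sigma$, and this stay ends at $\sigma^*$. Since $\sigma^*$ is in the same phase as $\sigma$ and follows it, $w$ is a pushed node. So $v$ was in the stack above $w$. The entry label $p$ of $w$ is therefore at least the entry label of $v$, which is at least $x$. $\square$

We call such a node $w$ a *witness*. The sorting error limits how far its label can fall.

**Lemma 9.** Let a scan of $u$ push $w$ with entry label $p$. Suppose that $\delta\ge0$, and that $d_{uw}\le d_{uw'}+\delta$ for every $w'$ examined after $w$ in this scan. Then the exit label of this stay is either $p$ or at least $p-\delta+\mathrm{in}(w)$.

**Proof:** When the scan of $u$ ends, $w$ still has label $p$. The nodes above $w$ were pushed later in that scan, so their labels are at least $p-\delta$. Until $w$ is removed, only nodes above $w$ are scanned. By induction, all their offers, and hence all labels above $w$, remain at least $p-\delta$. Any offer made to $w$ in this period is therefore at least $p-\delta+\mathrm{in}(w)$. $\square$

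**Theorem 10.** Suppose that, whenever a scan of a node $u$ examines $w$ before $w'$,

$$d_{uw}-d_{uw'}\le\mathrm{in}(w)+\mathrm{out}(w).\tag{5}$$

Then no node is scanned twice in a phase, and **SLF** makes at most $n^2m$ examinations.

**Proof:** Suppose that a node is scanned twice in a phase, and take a witness $w$. By (4), $y<p$. Lemma 9 with $\delta=\mathrm{in}(w)+\mathrm{out}(w)$ then gives $y+\mathrm{out}(w)\ge p$, which contradicts (4). The bound follows from Lemma 7. $\square$

Condition (5) holds for **SAF** with any nonnegative lengths, so Theorem 10 contains the polynomial bound of [6]. It also holds for every $2$-sorted run with lengths at least 1.

**Theorem 11.** Let all lengths lie in $[1,R]$.

(1) In every order, each node is scanned at most $n^2(R+1)$ times.

(2) In a $\rho$-sorted run with $\rho>2$, each node is scanned at most $n^3\rho$ times.

**Proof:** Fix a node $v$. A *repeat* is a pair of consecutive scans of $v$ that lie in the same phase. Its *height* is the label of the earlier scan. The number of scans of $v$ is at most the number of phases plus the number of repeats. Assign to each repeat a witness and a stay as in Lemma 8.

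We claim that the heights of two repeats with the same witness $w$ differ by more than 1. Use subscripts 1 and 2 for the earlier and the later repeat. The two stays of $w$ end in disjoint time intervals, so they are different stays and occur in the same order as the repeats. Hence $p_2<y_1$. Together with (4) and $\mathrm{out}(w)\ge1$, this gives

$$x_2\le p_2<y_1<x_1-1,$$

which proves the claim.

For (1), all heights are lengths of simple paths and so lie in $[0,(n-1)R]$. By the claim, each node witnesses at most $(n-1)R+1\le nR$ repeats. There are thus at most $n^2R$ repeats, and Lemma 7 gives the bound.

For (2), fix a phase in which $v$ is scanned, and let $x$ be the label of its first scan in that phase. Apply Lemma 8 to this scan and any later scan of $v$ in the phase, with label $x'$. The witness has $y<p$, so Lemma 9 gives $y\ge p-\rho+1$. Therefore

$$x'\ge y+1\ge x-\rho+2.$$

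All heights in this phase thus lie in an interval of length $\rho-2$. By the claim, each node witnesses at most $\rho-1$ of these repeats. So $v$ is scanned at most $1+n(\rho-1)\le n\rho$ times in the phase, and Lemma 7 completes the proof. $\square$

**Corollary 12.** The upper bounds in (1) hold with absolute constants. Both bounds are tight under condition (2).

**Proof:** If every node is scanned at most $S$ times, there are at most $Sm$ examinations. Now combine Theorems 4, 10 and 11. $\square$

The only property of **SLF** used in this section is that a pushed node has a label no larger than that of the top node. The upper bounds therefore also hold if ties are sent to the bottom.

Without that property, a bounded ratio of lengths is of no help. Take a chain of diamonds with arcs $(u_i,a_i)$, $(u_i,b_i)$, $(a_i,u_{i+1})$ and $(b_i,u_{i+1})$, and origin $u_1$. Give the last of these arcs length $1+\varepsilon2^{-i}$ and the others length 1. Suppose that every node is inserted at the top and that $b_i$ is examined after $a_i$. Each scan of $u_i$ then causes two scans of $u_{i+1}$, and successive labels of $u_{i+1}$ differ by $\varepsilon2^{-i}$. Thus $u_i$ is scanned $2^{i-1}$ times.

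## 3 Conclusion

Either of the two causes identified by Chen and Powell can be removed on its own to make **SLF** polynomial, and (1) gives the price of removing each only in part. For positive lengths with minimum $d_{\min}$, exact sorting is unnecessary. It suffices to order the arcs by $\lfloor d_{ij}/(2d_{\min})\rfloor$, and no sorting is needed for the $n^2m$ bound if the lengths are within a factor 3 of each other. By Theorem 6, no choice of order brings the worst case down to the $O(nm)$ of the Bellman-Ford algorithm [3] or of the modified strategy in [5].

These are worst-case results, and we have made no computational experiments. Our lower bounds also keep $R$ away from 1. We leave open the order of the worst case when $R-1$ tends to zero with $n$.

## Appendix

**Proof of Lemma 3:** Put $\theta=q(R-1)$, so that $\theta\ge R+1$. We first define an acyclic network $H$, which consists of:

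- a path $a_0,a_1,\dots,a_{(q+2)k}$ with arcs of length 1;
- a path $\ell_0,\ell_1,\dots,\ell_{qk}$ with arcs of length $R$;
- *cross arcs* $(a_{(q+2)t},\ell_{qt})$ of length 1, for $t=0,\dots,k$;
- $2K$ disjoint paths $P_1,P_1',\dots,P_K,P_K'$ of $q$ arcs each, where $P_i$ has arcs of length 1 and ends at a node $f_i$, and $P_i'$ has arcs of length $R$ and ends at a node $g_i$;
- arcs of length 1 from $\ell_{qk}$ to the first nodes of $P_1,P_1',\dots,P_K,P_K'$, listed in this order.

The path from $a_0$ to $\ell_j$ that uses cross arc $t$, where $qt\le j$, has $j+1+2t$ arcs. Its length is

$$(q+2)t+1+(j-qt)R=1+jR-t(\theta-2).$$

Since $\theta>2$, every node $v$ of $H$ has the following property.

(∗) The paths from $a_0$ to $v$ have distinct numbers of arcs, all of the same parity, and a path with more arcs is strictly shorter.

Next, give every node $v$ of $H$ other than the $f_i$ and $g_i$ a *twin* $v^*$ with no successors. For each arc $(u,v)$ of $H$ into such a node, add an arc $(u,v^*)$ of the same length, listed immediately after $(u,v)$. Give the origin the list $a_0^*,a_0$, with both lengths 1. Finally, join $f_i$ to the entry $e$ of the module by an arc of length $1+(K-i)\Delta\le R$.

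We have added $O(qk)$ nodes and arcs. All arcs leaving any one added node have the same length, so the added lists are $0$-sorted.

We prove by induction on $p\ge0$ that the run reaches a state with the following properties.

(i) $Q$ consists of the nodes of $H$ that end a path of $p$ arcs from $a_0$, each followed immediately by its twin if it has one.

(ii) If $Q$ contains a node of one of $P_1,P_1',\dots,P_K,P_K'$, it contains the corresponding nodes of all $2K$ paths. Apart from twins, they are consecutive and in this order.

(iii) The label of each node $v$ of $H$, and of its twin, is 1 plus the least length of a path from $a_0$ to $v$ with at most $p$ arcs.

The scan of the origin appends $a_0^*$ and pushes $a_0$, which gives the state for $p=0$. Assume that we have reached the state for $p$, and let the algorithm process the nodes now in $Q$. Twins and the nodes $g_i$ have no successors, so there are two cases.

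*Case 1:* The scanned node $v$ has a twin. Each successor $v'$ of $v$ in $H$ ends a path of $p+1$ arcs. By (∗), $v'$ does not end a path of $p$ arcs, and no other node processed in this round has an arc to $v'$. So $v'$ is not in $Q$. By (∗) and (iii), the offer to $v'$ is an improvement, and the same holds for its twin. The top node is $v^*$, whose label equals $d_v$ and is less than every offer. Thus all the successors are appended, in the order of the list. No label of a node waiting in $Q$ changes.

*Case 2:* The scanned node is $f_i$. By (ii), the top node is $g_i$. Both nodes have been reached through the same cross arc $t$, so $d_{g_i}=d_{f_i}+\theta$. The offer to $e$ is

$$D-t(\theta-2)+(K-i)\Delta,$$

where $D$ does not depend on $t$ or $i$. The pairs $(t,i)$ occur in lexicographic order. Since $\theta-2\ge R-1=K\Delta$, each offer is at least $\Delta$ below the previous one. Moreover, $d_{g_i}$ exceeds the offer by

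$$\theta-1-(K-i)\Delta\ \ge\ R-(K-1)\Delta\ =\ 1+\Delta.$$

Hence $e$ is pushed, and this is a call with window $1+\Delta$. It returns after at least $\tau$ examinations, leaving the rest of the queue and all labels outside the module unchanged.

By Case 1, the nodes appended during the round satisfy (i) and (iii) for $p+1$. They also satisfy (ii). The first nodes of the $2K$ paths are appended in order by the scan of $\ell_{qk}$, and consecutive nodes of these paths append their successors consecutively. This completes the induction.

Each $f_i$ ends $k+1$ paths from $a_0$, so Case 2 occurs $(k+1)K$ times. The run therefore makes at least $kK\tau$ examinations. $\square$

## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications.* Prentice Hall, Englewood Cliffs, 1993.

[2] S. Atalig, A. Hickerson, A. Srivastav, T. Zheng, and M. Chrobak. Lower bounds for adaptive relaxation-based algorithms for single-source shortest paths. In *ISAAC 2024*, LIPIcs 322, Article 8, 2024.

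[3] R. Bellman. On a routing problem. *Quarterly of Applied Mathematics*, 16:87–90, 1958.

[4] D. P. Bertsekas. A simple and fast label correcting algorithm for shortest paths. *Networks*, 23:703–709, 1993.

[5] D. P. Bertsekas, F. Guerriero, and R. Musmanno. Parallel asynchronous label-correcting methods for shortest paths. *Journal of Optimization Theory and Applications*, 88:297–320, 1996.

[6] Z.-L. Chen and W. B. Powell. A note on Bertsekas' small-label-first strategy. *Networks*, 29:111–116, 1997.

[7] A. Crauser, K. Mehlhorn, U. Meyer, and P. Sanders. A parallelization of Dijkstra's shortest path algorithm. In *MFCS 1998*, LNCS 1450, pages 722–731, 1998.

[8] E. V. Denardo and B. L. Fox. Shortest-route methods: 1. Reaching, pruning, and buckets. *Operations Research*, 27:161–186, 1979.

[9] D. Eppstein. Lower bounds for non-adaptive shortest path relaxation. arXiv:2305.09230, 2023.

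[10] A. Kershenbaum. A note on finding shortest path trees. *Networks*, 11:399–400, 1981.

[11] D. R. Shier and C. Witzgall. Properties of labeling methods for determining shortest path trees. *Journal of Research of the National Bureau of Standards*, 86:317–330, 1981.
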